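\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\let\emptyset\varnothing
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{A Short Proof of the Gao--Lu Theorem\\ on Investors' Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main results of \citet{GL}. An investor may obtain initial evidence about a firm and then additional evidence, and can trade in either direction before reporting. The two signals are independent and have densities, each arrives with probability strictly between zero and one, and outside revelation of the firm's value is not certain. A pure-strategy Grossman--Perry--Farrell equilibrium exists, and its outcome is unique up to the choices of indifferent types. The initial evidence is always disclosed, except possibly by two types who earn zero whatever they do. The additional evidence is withheld on an interval and disclosed in both tails. Both results follow from one decreasing function, which measures how much a price undervalues the investors willing to pool at it.
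\end{abstract}

\section{Introduction}

Activist short sellers and other investors often trade a stock and then publish evidence about it. Unlike a manager, such an investor can gain from a price move of either sign. \citet{GL} work out the consequences in a version of the model of \citet{Dye}, where the firm's value is the product of initial evidence $r$ and additional evidence $x$. They show that the investor discloses $r$ even though the market cannot tell whether the investor has it (their Proposition 1). They also show that the investor withholds $x$ exactly on an interval, which they determine together with the investor's trades (their Proposition 2).

We reprove both results in the same model and under the same refinement. Section \ref{sec:model} spells out the assumptions: independent signals with densities, interior probabilities of being informed, uncertain outside revelation, and pure strategies. Uniqueness is always up to the choices of indifferent types.

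The proof rests on one function. Fix $r$ and a candidate price change $p$. Pool the investor who knows only $r$ with those who also know $x$ but prefer $p$ to full disclosure, and let $B_r(p)$ measure how much $p$ undervalues this pool. Then $B_r$ is continuous and strictly decreasing. Its zero $p_r$ is the price change that follows a report of $r$ alone. This gives the second result, for good and bad initial evidence at once.

The same function gives the first result. Suppose that silence raises the price. It then overvalues the uninformed investor, so it must undervalue the silent investors holding some $r$. We show that their undervaluation is exactly $B_r$ evaluated at the price change after silence. Thus $p_r$ is higher still, and they can credibly obtain it by reporting $r$, which the refinement forbids. Silence cannot lower the price either, for the mirror reason, and then nobody has a reason to conceal $r$.

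\subsection{Related Literature}

The model and the results are those of \citet{GL}, who take the product form of firm value from \citet{CL}. Theirs is the only earlier proof we know. For the first result, it uses a single-signal unraveling argument, two further lemmas, and a separate case in which no partially informed investor is silent. It then divides the withheld values of $r$ into three sets and integrates by parts to reach an equation with four terms. The final step, which signs these terms, is deferred to a supplement.\footnote{We have not seen that supplement (their Appendix S1) and rely on the outline in their paper. Nothing below depends on it.} For the second result, it treats good and bad initial evidence separately, excludes a price move of the wrong sign in each case, and differentiates two threshold equations.

We keep two of their ideas: a report of $r$ alone is off path when the investor who knows only $r$ is silent, and the credible deviation can be built from the equilibrium for $x$. What we add is that a single monotone function governs the equilibrium report, the deviation, and silence. This replaces the division into sets and the four-term equation by one inequality valid at every $r$. It also removes the derivatives and the wrong-sign cases.

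Our argument is the unraveling of \citet{Grossman} and \citet{Milgrom}, applied to pools instead of single types. The equation $B_r(p)=0$ is a two-sided relative of the threshold equation of \citet{JK}. The refinement is that of \citet{BC}, building on \citet{GP} and \citet{Farrell}. \citet{GT} develop a related criterion for finite games with type-independent preferences, whereas types here form a continuum and can rank prices differently. We use no result from these papers.

Section \ref{sec:model} describes the model and Section \ref{sec:eq} states the results. Section \ref{sec:cs} recovers the comparative statics, and Section \ref{sec:con} concludes. All proofs are in the appendix.

\section{Model}\label{sec:model}

\noindent\textbf{Information Structure:} The firm is worth $\theta=rx$, with $r$ and $x$ independent. The variable $r>0$ has a density and mean $r_0$. The variable $x\in\mathbb{R}$ has density $g$, distribution function $G$, and mean $\mu_0>0$. Independently of these values, the investor observes $r$ with probability $\alpha\in(0,1)$ and, having done so, observes $x$ with probability $\beta\in(0,1)$. The investor's type is \textit{uninformed}, \textit{partially informed} $(r,\emptyset)$, or \textit{informed} $(r,x)$.

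\medskip
\noindent\textbf{Trading and disclosure:} Events occur in the following order.
\begin{itemize}
\item The investor takes a position $\rho\in[-1,1]$ at the price $P_1=r_0\mu_0$.
\item The investor stays \textit{silent}, issues a \textit{simple report} of $r$ alone, or issues an \textit{elaborate report} of $r$ and $x$. Only observed evidence can be reported.
\item With probability $q\in[0,1)$, outside sources reveal $\theta$ and the price becomes $\theta$. Otherwise the price is the market's expectation of $\theta$ given the message. The investor closes the position.
\end{itemize}

\noindent\textbf{Payoffs:} From now on, values and prices are measured net of $P_1$. An informed type has value $v=rx-P_1$. Writing $E_r$ for expectation over $x$ with $r$ fixed, a partially informed type has value $c_r=E_r[v]=(r-r_0)\mu_0$. The uninformed type has value $0$. If a type of value $w$ sends a message that the market prices at $p$, the expected price change is $qw+(1-q)p$. The best position is one unit long if this is positive and one unit short if it is negative. The expected profit is therefore
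\[
u(w,p)=|qw+(1-q)p|.
\]
An elaborate report is priced at $v$ and earns $|v|$.

\medskip
\noindent\textbf{Equilibrium:} Strategies are pure and measurable. Silence is always on path. The simple report $r$ is on path if it has positive probability conditional on $r$, and an elaborate report is on path if its one possible sender uses it. In a perfect Bayesian equilibrium (PBE), every type maximizes profit and every on-path message is priced at the mean value of its senders.

\begin{definition}
Given a PBE, an off-path message, and a price $p$, let $\chi$ be the set of types who can send the message and would strictly gain if it were priced at $p$. The set $\chi$ is \textup{self-signaling} if it is nonempty and has mean value $p$. A \textup{Grossman--Perry--Farrell equilibrium (GPFE)} is a PBE with no self-signaling set.
\end{definition}

For types holding the same $r$, means and null sets refer to the distribution conditional on $r$. It gives weight $1-\beta$ to $(r,\emptyset)$ and density $\beta g(x)$ to $(r,x)$.\footnote{\citet{GL} leave independence, the parameter ranges, and the treatment of null sets implicit. Both the refinement and our convention on null sets are needed. There is a PBE in which all partially informed types are silent, all informed types report elaborately, and silence and all simple reports are priced at $0$. It remains a PBE if, for each $r$, the single type with $v=0$ switches to the simple report. If that type sufficed to put the report on path, the refinement could not remove this equilibrium.}

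\section{Equilibrium}\label{sec:eq}

\subsection{Preliminary Analysis}

Let $k=(1-q)/(1+q)\in(0,1]$, and let $I(p)$ be the closed interval with endpoints $p$ and $-kp$. The first lemma identifies the informed types who are willing to pool at the price $p$.

\begin{lemma}\label{lem:I}
We have $u(v,p)>|v|$ in the interior of $I(p)$, equality at its endpoints, and $u(v,p)<|v|$ outside it. For $v\in I(p)$, the expected price change $qv+(1-q)p$ has the sign of $p$.
\end{lemma}

Now pool $(r,\emptyset)$ with the types $(r,x)$ for which $v\in I(p)$. The total undervaluation of this pool at the price $p$ is
\begin{equation}\label{eq:B}
B_r(p)=(1-\beta)(c_r-p)+\beta E_r\big[(v-p)\ind{v\in I(p)}\big].
\end{equation}
In particular, the pool has mean value $p$ if and only if $B_r(p)=0$.

\begin{lemma}\label{lem:B}
For every $r$, the function $B_r$ is strictly decreasing and has a unique zero $p_r$. This zero has the sign of $c_r$, that is, of $r-r_0$.
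\end{lemma}

Intuitively, a higher positive price overvalues each existing member of the pool by more, and it attracts only new members whom it also overvalues.

\subsection{Main Results}

We begin with the initial evidence.

\begin{proposition}\label{prop:r}
In every GPFE, silence is priced at $0$ and each simple report $r$ is priced at $p_r$. Every informed or partially informed type discloses $r$, except possibly the two types $(r_0,\emptyset)$ and $(r_0,\mu_0)$, who earn zero from every message.
\end{proposition}

The two exceptions have probability zero, and they disappear if ties are broken in favor of disclosing $r$. For the additional evidence, define $\underline{x}\le\bar{x}$ to be the two numbers
\[
\frac{P_1+p_r}{r}\qquad\text{and}\qquad\frac{P_1-kp_r}{r}
\]
in increasing order, so that $x\in[\underline{x},\bar{x}]$ if and only if $v\in I(p_r)$. Types at these thresholds are indifferent. Following \citet{GL}, we let them withhold $x$.

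\begin{proposition}\label{prop:x}
A GPFE exists. In every GPFE and for every $r$:
\begin{enumerate}
\item An informed type with $x<\underline{x}$ sells short and discloses $x$.
\item An informed type with $x>\bar{x}$ buys and discloses $x$.
\item If $r\neq r_0$, the partially informed type and the informed types with $x\in[\underline{x},\bar{x}]$ issue the simple report. They sell short if $r<r_0$ and buy if $r>r_0$.
\end{enumerate}
If $r=r_0$, then $\underline{x}=\bar{x}=\mu_0$. Otherwise, write $(x^*,y)=(\underline{x},\bar{x})$ when $r<r_0$ and $(x^*,y)=(\bar{x},\underline{x})$ when $r>r_0$. The thresholds are the only solution with $\underline{x}\le\bar{x}$ of
\begin{align}
\beta\int_{\underline{x}}^{\bar{x}}\big(G(t)-G(y)\big)\,dt&=(1-\beta)(\mu_0-x^*),\label{eq:T1}\\
(1+q)y+(1-q)x^*&=2P_1/r.\label{eq:T2}
\end{align}
\end{proposition}

In the two cases, \eqref{eq:T1} and \eqref{eq:T2} are the threshold equations of \citet{GL}. Their misleading disclosure occurs on the part of $I(p_r)$ between $0$ and $-kp_r$, where the report moves the price against the investor's information.

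\section{Empirical Implications}\label{sec:cs}

The price reaction to a simple report is $|p_r|$, and the range of firm values at which that report misleads has length $k|p_r|$. These two numbers determine both thresholds. Their responses to $\beta$ and $q$, found by \citet{GL} through implicit differentiation, can be read from \eqref{eq:B}.

\begin{proposition}\label{prop:cs}
Suppose that $g>0$ everywhere and $r\ne r_0$. Both $|p_r|$ and $k|p_r|$ strictly decrease in $\beta$. As $q$ increases, $|p_r|$ strictly increases and $k|p_r|$ strictly decreases.
\end{proposition}

A better-informed investor therefore withholds $x$ on a smaller interval. More outside revelation shifts both thresholds up when $r>r_0$ and down when $r<r_0$.

\section{Conclusions}\label{sec:con}

Each realization of the initial evidence defines a pool with one self-confirming price. That price determines which additional evidence is withheld, and the pool's ability to claim it unravels silence. Like the original result, the argument concerns pure strategies and trades without price impact. We have not treated the extension of \citet{GL} in which the firm replies to the investor.

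\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:I}}
The first claim follows from the factorization
\[
u(v,p)^2-v^2=(1-q^2)(p-v)(v+kp).
\]
For the second, as $v$ runs from $-kp$ to $p$, the affine function $qv+(1-q)p$ runs from $kp$ to $p$. \eop

\subsection*{Proof of Lemma \ref{lem:B}}
Let $h(p,v)=(v-p)\ind{v\in I(p)}$, so that $h(0,v)=0$. As $p$ rises from $0$, the interval $I(p)$ expands, and on it $v-p$ is nonpositive and falling. Thus $h$ is nonincreasing in $p$ for $p\geq0$. Since $h(-p,-v)=-h(p,v)$, it is nonincreasing for all $p$. As $\beta<1$, it follows that $B_r$ is strictly decreasing.

Next, $|h(p,v)|\le2|p|$, and $h(\cdot,v)$ is continuous at $p$ unless $v$ is an endpoint of $I(p)$, an event of probability zero. So $B_r$ is continuous by dominated convergence. Finally, $B_r(0)=(1-\beta)c_r$ has the sign of $c_r$, while $B_r(c_r)=\beta E_r[h(c_r,v)]$ is zero or has the opposite sign. Hence $B_r$ has a zero between $0$ and $c_r$, and it is nonzero unless $c_r=0$. \eop

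\subsection*{Proof of Proposition \ref{prop:r}}
Fix a GPFE and let $s$ be the price of silence. The undervaluation of the silent types holding $r$ is
\[
b(r)=(1-\beta)(c_r-s)\ind{(r,\emptyset)\text{ is silent}}+\beta E_r\big[(v-s)\ind{(r,x)\text{ is silent}}\big].
\]
The uninformed type has value $0$, so Bayes' rule for silence reads
\begin{equation}\label{eq:bayes}
(1-\alpha)s=\alpha E[b(r)].
\end{equation}
An informed type can always earn $|v|$. By Lemma \ref{lem:I}, any informed sender of a message priced at $p$ therefore has $v\in I(p)$. We use this fact throughout.

\subsubsection*{Step 1: If $(r,\emptyset)$ is silent, the simple report $r$ is off path and $b(r)=B_r(s)$}
Let $p$ be the price of that report. All its senders are informed, so their values lie in $I(p)$, on one side of $p$. At most one of them has value $p$. If they had positive probability, their mean would differ from $p$, contrary to Bayes' rule. So the report is off path, and almost every type $(r,x)$ is either silent or reports elaborately. By Lemma \ref{lem:I}, the silent ones are those with $v\in I(s)$, up to a null set. Thus $b(r)=B_r(s)$.

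\subsubsection*{Step 2: For every $r$, $s\ge0$ implies $b(r)\le0$, and $s\le0$ implies $b(r)\ge0$}
Let $s\ge0$. Silent informed types have $v\le s$, so $b(r)\le0$ if $(r,\emptyset)$ is not silent. Suppose then that $(r,\emptyset)$ is silent and $b(r)>0$. By Step 1, $B_r(s)>0$. Lemma \ref{lem:B} gives $p_r>s\ge0$ and $c_r>0$.

Let $\chi$ be the set of types who would strictly gain if the off-path simple report $r$ were priced at $p_r$. Every silent type holding $r$ expects a nonnegative price change, by Lemma \ref{lem:I} if informed and because $c_r>0$ otherwise. All of them therefore gain from the higher price $p_r$, and the informed ones among them have $v\in I(s)\subset I(p_r)$. A type who reports elaborately gains if and only if $v$ is interior to $I(p_r)$. By Step 1, the remaining types holding $r$ form a null set.

Up to a null set, then, $\chi$ consists of $(r,\emptyset)$ and the types $(r,x)$ with $v\in I(p_r)$. Its mean value is $p_r$ because $B_r(p_r)=0$. So $\chi$ is self-signaling, a contradiction. The case $s\le0$ is the same argument with the order of values and prices reversed, since $u(-w,-p)=u(w,p)$ and $I(-p)=-I(p)$.

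\subsubsection*{Step 3: Silence unravels}
By \eqref{eq:bayes} and Step 2,
\[
(1-\alpha)s^2=\alpha E[s\,b(r)]\le0,
\]
so $s=0$. Both halves of Step 2 now apply, giving $b(r)=0$ for every $r$. If $(r,\emptyset)$ is silent, Step 1 yields $0=B_r(0)=(1-\beta)c_r$, so $r=r_0$. If $(r,x)$ is silent, then $v\in I(0)=\{0\}$.

\subsubsection*{Step 4: The price of a simple report}
Let $p$ be the price of the simple report $r$. Suppose that $(r,\emptyset)$ sends it. Almost no type $(r,x)$ is silent, so by Lemma \ref{lem:I} its informed senders are those with $v\in I(p)$, up to a null set. Bayes' rule gives $B_r(p)=0$, so $p=p_r$. If instead $(r,\emptyset)$ is silent, then $r=r_0$ and this type earns $0$. Optimality requires $(1-q)|p|\le0$, so again $p=0=p_{r_0}$.

For $r\neq r_0$, the informed type with $v=0$ can thus earn $(1-q)|p_r|>0$, and is not silent. Apart from the uninformed type, only $(r_0,\emptyset)$ and $(r_0,\mu_0)$ can be silent. Both have value $0$, and every message open to them is priced at $0$. \eop

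\subsection*{Proof of Proposition \ref{prop:x}}

\subsubsection*{Step 1: Disclosure and trading}
Apart from the two exceptional types, Proposition \ref{prop:r} says that $(r,\emptyset)$ issues the simple report, and that $(r,x)$ chooses between that report, priced at $p_r$, and an elaborate one. By Lemma \ref{lem:I}, $x$ is withheld exactly when $v\in I(p_r)$. This interval contains $0$, so types below it sell short and types above it buy. Types inside it trade in the direction of $p_r$ by Lemma \ref{lem:I}. So does $(r,\emptyset)$, because $c_r$ and $p_r$ both have the sign of $r-r_0$. If $r=r_0$, then $p_r=0$ and both thresholds equal $\mu_0$.

\subsubsection*{Step 2: Existence}
Price silence at $0$ and each simple report at $p_r$. Let every type holding $r$ disclose it, and let $x$ be withheld exactly when $v\in I(p_r)$. This strategy is measurable because $\{r:p_r>a\}=\{r:B_r(a)>0\}$. Bayes' rule holds because only the uninformed type is silent and $B_r(p_r)=0$.

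Silence would give an informed type $q|v|\le|v|$, so that type's choice is optimal by Lemma \ref{lem:I}. It would give a partially informed type $q|c_r|\le u(c_r,p_r)$. The only off-path messages are elaborate reports. Each has one possible sender, whose equilibrium profit is already at least $|v|$, so no set is self-signaling.

\subsubsection*{Step 3: The threshold equations}
It remains to translate notation. Take any $\underline{x}\le\bar{x}$ and put $p=rx^*-P_1$. Equation \eqref{eq:T2} says that $ry-P_1=-kp$, so that $[\underline{x},\bar{x}]$ corresponds to $I(p)$. By Fubini's theorem, the integral in \eqref{eq:T1} equals $-E[(x-x^*)\ind{\underline{x}\le x\le\bar{x}}]$. Given \eqref{eq:T2}, equation \eqref{eq:T1} multiplied by $r$ is therefore $B_r(p)=0$. Its only solution is $p_r$, whose sign puts $x^*$ and $y$ in the stated order. \eop

\subsection*{Proof of Proposition \ref{prop:cs}}
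Let $r>r_0$, and write $p=p_r$ and $z=kp_r$. The equation $B_r(p)=0$ reads
\[
c_r=p+\frac{\beta}{1-\beta}E_r\big[(p-v)\ind{-z\le v\le p}\big].
\]
As $g>0$, the right side is strictly increasing in each of $\beta$, $p>0$, and $z>0$. If $\beta$ rises, the ratio $z/p=k$ is fixed, so $p$ and $z$ both fall. If $q$ rises, $z/p$ falls while the right side stays constant, so $p$ rises and $z$ falls. For $r<r_0$, apply the same argument to $-v$, $-c_r$, and $-p_r$. \eop

\begin{thebibliography}{99}

\bibitem[Bertomeu and Cianciaruso(2018)]{BC}
Bertomeu, J. and Cianciaruso, D. (2018). Verifiable disclosure. \textit{Economic Theory}, 65(4):1011--1044.

\bibitem[Cheynel and Levine(2020)]{CL}
Cheynel, E. and Levine, C.~B. (2020). Public disclosures and information asymmetry: A theory of the mosaic. \textit{The Accounting Review}, 95(1):79--99.

\bibitem[Dye(1985)]{Dye}
Dye, R.~A. (1985). Disclosure of nonproprietary information. \textit{Journal of Accounting Research}, 23(1):123--145.

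\bibitem[Farrell(1993)]{Farrell}
Farrell, J. (1993). Meaning and credibility in cheap-talk games. \textit{Games and Economic Behavior}, 5(4):514--531.

\bibitem[Gao and Lu(2024)]{GL}
Gao, P. and Lu, J. (2024). A theory of investors' disclosure. arXiv:2404.07630. References are to the revised version accepted for publication.

\bibitem[Gieczewski and Titova(2026)]{GT}
Gieczewski, G. and Titova, M. (2026). Coalition-proof disclosure. arXiv:2610.15087.

\bibitem[Grossman(1981)]{Grossman}
Grossman, S.~J. (1981). The informational role of warranties and private disclosure about product quality. \textit{Journal of Law and Economics}, 24(3):461--483.

\bibitem[Grossman and Perry(1986)]{GP}
Grossman, S.~J. and Perry, M. (1986). Perfect sequential equilibrium. \textit{Journal of Economic Theory}, 39(1):97--119.

\bibitem[Jung and Kwon(1988)]{JK}
Jung, W.-O. and Kwon, Y.~K. (1988). Disclosure when the market is unsure of information endowment of managers. \textit{Journal of Accounting Research}, 26(1):146--153.

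\bibitem[Milgrom(1981)]{Milgrom}
Milgrom, P.~R. (1981). Good news and bad news: Representation theorems and applications. \textit{Bell Journal of Economics}, 12(2):380--391.

\end{thebibliography}

\end{document}
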